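# AN OUTER APPROXIMATION METHOD FOR CONCAVE MINIMIZATION THAT GENERATES NEARLY THE FEWEST POSSIBLE VERTICES

Claude

*Autonomous unpublished manuscript*

An outer approximation method bounds a concave function from below on a convex body by enclosing the body in a polytope and inspecting the vertices. We ask how small this polytope can be for a given problem and tolerance $\varepsilon$, and whether a method can reach it without generating many more vertices on the way. For each fixed dimension we give a randomized method that solves a convex program at each step. The expected number of vertices generated in its whole run is at most a factor polylogarithmic in $1/\varepsilon$ times the number of flags of any enclosing polytope that proves the bound. The same guarantee holds against every cover of the feasible region by simplices that proves the bound. Hoffman's classical rule has no such guarantee in dimension four or more.

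*Key words:* Concave Programming, Global Optimization, Outer Approximation, Nested Polytopes, Hilbert Geometry.

## 1. Introduction

We consider the problem

$$\mathrm{P}:\qquad \text{minimize } f(x)\quad\text{subject to } x\in S=\{x: g_i(x)\le 0,\ i=1,\dots,m\},$$

where $f$ is concave and the $g_i$ are convex, all finite on $\mathbb R^n$, and $S$ is compact with nonempty interior. The optimal value is $f^*$. The dimension $n\ge2$ is fixed, and $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $n$.

Hoffman [13], extending Falk and Hoffman [9], solves P by repeatedly cutting off the best vertex of an enclosing polytope. She identifies the generation of new vertices as the main expense. It is therefore natural to ask how many vertices a given problem really requires.

Call a polytope $Q\supset S$ an *$\varepsilon$-certificate* if $f\ge f^*-\varepsilon$ on $Q$. Any outer approximation method that closes its gap to $\varepsilon$ ends with one. Let $\Phi(\varepsilon)$ be the least number of flags of an $\varepsilon$-certificate, a *flag* being a chain of faces of dimensions $0,\dots,n-1$. A simple polytope has $n!$ flags per vertex. In general each flag is determined by an ordered feasible basis. Hence a method that lists all feasible bases of its polytope lists at least $\Phi(\varepsilon)/n!$ of them, however fortunate its cuts.

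Branching methods are not confined to one polytope. Let $T(\varepsilon)$ be the least number of simplices that cover $S$ and on which $f\ge f^*-\varepsilon$. Barycentric subdivision gives $T(\varepsilon)\le\Phi(\varepsilon)$. In the methods of Falk and Soland [10] and Horst [14], each final box or simplex meeting $S$ carries an affine minorant $\ell$ of $f$, with $\ell\ge f^*-\varepsilon$ on its feasible part. The portion where $\ell\ge f^*-\varepsilon$ is a union of boundedly many simplices. These methods therefore need $\gtrsim T(\varepsilon)$ pieces.

This paper presents an outer approximation method that generates, in expectation and over its whole run,

$$\lesssim\ T(\varepsilon)\,\Lambda^{2n+1}\ \le\ \Phi(\varepsilon)\,\Lambda^{2n+1}$$

vertices. Here $\Lambda=\log(2+\omega/\varepsilon)$, and $\omega$ is an initial gap defined in Section 2. No smoothness is assumed, and both sides refer to the same $\varepsilon$. In particular, one convex polytope is always nearly as economical as the best cover by simplices. Taking the convex hull of the cover does not show this, since the upper bound theorem allows it $T^{\lfloor n/2\rfloor}$ facets.

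Earlier results on small polytopes are of three kinds.

- In the worst case, $O(\varepsilon^{-(n-1)/2})$ faces suffice to approximate a body of unit diameter within Hausdorff distance $\varepsilon$ [2]. This bound does not adapt to easy instances.
- The number of facets alone, or of vertices alone, can be approximately minimized [6, 15]. In the plane there is also a nearly instance-optimal algorithm for separation queries [12]. Arya, da Fonseca and Mount [3] raised the problem of approximately minimizing the total number of faces. Corollary 1 treats its analogue for flags.
- The closest work is that of Vernicos and Walsh [17]. For the Hausdorff approximation of one body, they determine the growth exponent of the least number of flags from Hilbert geometry. Our bounds are not asymptotic, concern two unrelated bodies, and control every intermediate polytope of an algorithm.

We borrow several ideas. Bounding Hilbert volume by flags is from [17], and the use of Macbeath regions as metric balls is from [1]. The volume duality in Lemma 1 is due to Faifman [8], and the duality of covering numbers in Lemma 2 to Arya and Mount [4]. We prove the forms we need. The vertex count is an adaptive version of the witness–collector method [7], with exponentially distributed shifts like those in random metric decompositions [5].

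The method has drawbacks. Its constants grow rapidly with $n$, and it solves a convex program where Hoffman's method needs only a line search.

Section 2 states and analyzes the algorithm. Section 3 compares it with Hoffman's rule on an example. Section 4 bounds the cost of the individual steps.

## 2. The algorithm

A *body* is a compact convex set with nonempty interior, and $D^\circ=\{a:a\cdot x\le1 \text{ for all }x\in D\}$. Choose affine coordinates in which $S$ contains the unit ball and lies in the concentric ball of radius $R=(n+1)\sqrt n$. This is possible by John's theorem. Put

$$S^0=[-R,R]^n,\qquad W=2S^0,\qquad \gamma_0=\min_W f,\qquad \omega=f(0)-\gamma_0 .$$

If $\omega\le\varepsilon$, then $S^0$ is an $\varepsilon$-certificate and $0$ is $\varepsilon$-optimal. We assume henceforth that $\omega>\varepsilon>0$, and set

$$\delta=\frac{\varepsilon}{34\,\omega},\qquad \xi=\frac{\delta}{32R}.$$

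For a level $\gamma<f^*$ define

$$L(\gamma)=\{x\in W: f(x)\ge\gamma\},\qquad K=S^\circ,\qquad G(\gamma)=L(\gamma)^\circ,$$

$$Z(\gamma)=\{(a,v): a\in G(\gamma),\ a+v\in K,\ a-v\in K\}.$$

Thus $a\cdot x\le1$ is valid for the level set, and $v$ is a perturbation that keeps it valid for $S$. For $0<s<1$, the convex set

$$E(\gamma,s)=\{x:(a+sv)\cdot x\le1\ \text{ for all }(a,v)\in Z(\gamma)\}$$

lies between $S$ and $L(\gamma)$. The algorithm drives its vertices into such a set and then raises the level.

### The algorithm

*Step 0:* Set $\gamma=\gamma_0$, $u=f(0)$ and $k=1$. All vertices of $S^0$ are unmarked.

*Step $k$:* (The current polytope is $S^{k-1}$.)

(a) If every vertex is marked, go to (c). Otherwise choose any unmarked vertex $x$, and find a feasible point, with value within $\xi$ of the optimum, for the convex program

$$\mathrm Q(x):\qquad\text{maximize } (a+v/8)\cdot x\quad\text{subject to }(a,v)\in Z(\gamma).$$

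If the value found is at most 1, mark $x$ and repeat (a).

(b) Otherwise call the point found $(a_k,v_k)$. Draw $\tau_k\in[2,4]$, independently of the past, with density proportional to $(k+1)^\tau$. Set

$$c_k=a_k+v_k/\tau_k,\qquad S^k=S^{k-1}\cap\{y:c_k\cdot y\le1\}.$$

Generate the new vertices, unmarked, and go to Step $k+1$.

(c) Let $x$ minimize $f$ over the vertices, and put $\Delta=f(x)-\gamma$. Find $z\in S$ that maximizes the concave function $f(x+(x-z)/16)$ to within $\Delta$. Replace $u$ by $\min\{u,f(z)\}$. If $u-f(x)\le\varepsilon$, stop. Otherwise replace $\gamma$ by $\gamma+\Delta/100$, erase all marks, and return to (a).

A *phase* is the part of the run spent at one level. Since $c_k\in K$, every $S^k$ contains $S$. Hence $f(x)\le f^*\le u$ in (c).

The analysis uses the Thompson variant of the Hilbert metric. For a body $D$ and $x,y\in\operatorname{int}D$, let

$$d_D(x,y)=\sup_\ell\Big|\log\frac{\ell(x)}{\ell(y)}\Big|,\qquad \|v\|_x=\sup_\ell\frac{|\ell(x+v)-\ell(x)|}{\ell(x)},$$

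where $\ell$ ranges over the affine functions positive on $\operatorname{int}D$. The unit ball of $\|\cdot\|_x$ is the Macbeath region $M_D(x)=\{v:x\pm v\in D\}$. With $d=d_D(x,y)$, the definitions give

$$\|v\|_y\le e^{d}\|v\|_x,\qquad 1-e^{-d}\le\|y-x\|_x\le e^d-1. \tag{1}$$

For $D=K$ it suffices to take the functions $a\mapsto1-a\cdot y$ with $y\in S$.

Let $N_D(X)$ be the least number of $d_D$-balls of radius 1 that cover $X$. Define the measure

$$\mu_D(X)=\int_X\operatorname{vol}\big((D-x)^\circ\big)\,dx.$$

**Lemma 1.** (i) *The density of $\mu_D$ at $x$ is within constant factors of $1/\operatorname{vol}M_D(x)$.*

(ii) *A ball of radius $\rho\le1$ has measure $\gtrsim\rho^n$. If every point of $Y$ is within distance $t$ of $X$, then $\mu_D(Y)\le C_tN_D(X)$, and each $\rho$-separated subset of $Y$ has at most $C_t\rho^{-n}N_D(X)$ points. Here $C_t$ depends only on $n$ and $t$.*

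(iii) *If $A,B$ are bodies with $0\in\operatorname{int}A$ and $A\subset\operatorname{int}B$, then $\mu_B(A)=\mu_{A^\circ}(B^\circ)$.*

**Proof.** (i) Let $H=(D-x)^\circ$ and $M=M_D(x)$. Then $H\subset M^\circ\subset H-H$, and $\operatorname{vol}(H-H)\le4^n\operatorname{vol}H$ by [16]. By John's theorem, $\operatorname{vol}M\operatorname{vol}M^\circ$ lies between two positive constants.

(ii) By (1), the ball of radius $\rho$ about $x$ lies between $x+(1-e^{-\rho})M_D(x)$ and $x+(e^\rho-1)M_D(x)$. On this ball, $\operatorname{vol}M_D(\cdot)$ is within a factor $e^{n\rho}$ of its value at $x$. Now (i) bounds the measure of the ball from both sides.

The set $Y$, enlarged by distance $1/2$, is covered by $N_D(X)$ balls of radius $t+2$. This bounds its measure. Packing disjoint balls of radius $\rho/3$ into it gives the last claim.

(iii) The map $b\mapsto b/(1-b\cdot x)$ carries $B^\circ$ onto $(B-x)^\circ$ and has Jacobian $(1-b\cdot x)^{-n-1}$. So both sides equal $\int_A\int_{B^\circ}(1-b\cdot x)^{-n-1}\,db\,dx$. ∎

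For the next lemma, let $A,B$ be any bodies as in (iii). Put

$$Z=\{(a,v):a\in B^\circ,\ a\pm v\in A^\circ\},\qquad G_s=\{a+sv:(a,v)\in Z\},\qquad E_s=G_s^\circ,$$

$$\psi_{a,v}(x)=\frac{v\cdot x}{1-a\cdot x}.$$

When $A=S$ and $B=L(\gamma)$, we have $E_s=E(\gamma,s)$.

**Lemma 2.** *Let $0<s\le1/2$ and $0<\eta\le1$. Then $E_s$ is a union of at most $C_s\eta^{-n}N_{A^\circ}(B^\circ)$ sets, on each of which every $\psi_{a,v}$ with $(a,v)\in Z$ varies by at most $\eta$. Here $C_s$ depends only on $n$ and $s$. Moreover, $N_B(A)$ and $N_{A^\circ}(B^\circ)$ are within constant factors of each other.*

**Proof.** The $G_s$ are bodies between $B^\circ$ and $A^\circ$, and $G_{s'}\subset\operatorname{int}G_s$ for $s'<s$. Put $D=E_{s/4}$, so that $E_s\subset\operatorname{int}D$.

The functions $\ell_\pm(x)=1-(a\pm sv/4)\cdot x$ are positive on $\operatorname{int}D$, and

$$\tfrac s4\,\psi_{a,v}=\tanh\big(\tfrac12\log(\ell_-/\ell_+)\big).$$

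Hence $\psi_{a,v}$ is $(4/s)$-Lipschitz for $d_D$. A point of $\operatorname{int}D$ lies in $E_s$ exactly when every $\psi_{a,v}$ is at most $1/s$ there. So every point within distance $1/4$ of $E_s$ lies in $E_{s/2}$.

Take a maximal $\rho$-separated subset of $E_s$, with $\rho=s\eta/8$. The balls of radius $\rho$ about its points cover $E_s$, and each $\psi_{a,v}$ varies by at most $\eta$ on each ball. The balls of radius $\rho/3$ are disjoint and lie in $E_{s/2}$. By Lemma 1, their number is

$$\lesssim\rho^{-n}\mu_D(E_{s/2})=\rho^{-n}\mu_{G_{s/2}}(G_{s/4}).$$

Let $b=a+sv/4\in G_{s/4}$. Then $d_{A^\circ}(a,b)\le\log2$ by (1), and

$$M_{G_{s/2}}(b)\supset\tfrac s4M_{A^\circ}(a)\supset\tfrac s8M_{A^\circ}(b).$$

Lemma 1 now gives

$$\mu_{G_{s/2}}(G_{s/4})\lesssim s^{-n}\mu_{A^\circ}(G_{s/4})\lesssim s^{-n}N_{A^\circ}(B^\circ),$$

which proves the first claim.

Finally, $A\subset E_s$, and $d_B\le d_D$ because $D\subset B$. Taking $s=1/2$ and $\eta=1$, the same balls show that $N_B(A)\lesssim N_{A^\circ}(B^\circ)$. The reverse bound is this inequality for the pair $B^\circ\subset\operatorname{int}A^\circ$. ∎

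We return to problem P. From now on, distances and norms in the polar space refer to $K$.

**Lemma 3.** (i) *If $\gamma\le f^*-\varepsilon/34$, then $(1+\delta)S\subset L(\gamma)$.*

(ii) *Let $\gamma\le\gamma'<f^*$ and $\theta=(f^*-\gamma')/(f^*-\gamma)$. Then $G(\gamma)\subset G(\gamma')$, and every point of $G(\gamma')$ is within distance $\log(1/\theta)$ of $G(\gamma)$.*

**Proof.** (i) For $y\in S$ we have $2y\in W$, so

$$f((1+\delta)y)\ge(1-\delta)f(y)+\delta f(2y)\ge f^*-\delta\omega.$$

(ii) The inclusion is clear. Let $a\in G(\gamma')$, and put $h=1-\max_{y\in S}a\cdot y\in(0,1]$ and $\kappa=1/\theta-1$. Concavity gives $(1-\theta)S+\theta L(\gamma)\subset L(\gamma')$. Therefore $a\cdot x\le1+\kappa h$ on $L(\gamma)$, that is, $a'=a/(1+\kappa h)\in G(\gamma)$. For $y\in S$,

$$1-a'\cdot y=\frac{1-a\cdot y+\kappa h}{1+\kappa h}.$$

Since $h\le1-a\cdot y$ and $h\le1$, this is within a factor $1+\kappa$ of $1-a\cdot y$. ∎

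The quantity that governs the run is

$$N=N_{L(f^*-\varepsilon)}(S).$$

**Lemma 4.** *We have $N\lesssim T(\varepsilon)\Lambda^n$ and $\log(N+2)\lesssim\Lambda$.*

**Proof.** Write $L=L(f^*-\varepsilon)$. By Lemma 3(i), $L$ contains the Euclidean ball of radius $\delta$ about each point of $S$. Thus $N\lesssim\delta^{-n}$, which gives the second claim.

The intersection of a simplex with $W$ is a union of boundedly many simplices. So $S$ is covered by $\lesssim T(\varepsilon)$ simplices contained in $L$. Consider one, with vertices $b_0,\dots,b_n$ (repetitions allowed), and let $x=\sum t_ib_i$ be a point of $S$ in it.

If $\ell$ is affine and nonnegative on $L$, then $|\nabla\ell|\le\ell(x)/\delta$. Hence $\sum\ell(b_i)\le\ell(x)/\sigma$, where $\sigma=\delta/\big((n+1)(1+\operatorname{diam}W)\big)$. It follows that

$$\ell(x)\le\sum_i(t_i+\sigma)\,\ell(b_i)\le2\ell(x).$$

Group the points $x$ by the integer parts of the numbers $\log_{4/3}(t_i+\sigma)$. Two points in one group have $d_L\le\log(8/3)<1$. Some $t_i$ is at least $1/(n+1)$, so there are $\lesssim\Lambda^n$ groups. ∎

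**Lemma 5.** *In every phase, $g=f^*-\gamma$ exceeds $\varepsilon/33$. When the phase reaches (c), the polytope lies in $E(\gamma,1/16)$ and $g/17\le\Delta\le g$. There are $\lesssim\Lambda$ phases.*

**Proof.** For $y\in S$ we have $f(y)\ge(f(0)+f(2y))/2\ge\gamma_0+\omega/2$. So $\omega/2\le g\le\omega$ in the first phase.

Suppose that $g>\varepsilon/33$ in the current phase. Put $w_a(x)=\max\{v\cdot x:\|v\|_a\le1\}$. By Lemma 3(i), $G(\gamma)\subset K/(1+\delta)$, and $K$ contains the ball of radius $1/R$ about $0$. Every vertex has $|x|\ge1$. Hence

$$w_a(x)\ge\delta/(2R)=16\xi\qquad\text{for all }a\in G(\gamma). \tag{2}$$

A marked vertex satisfies $a\cdot x+w_a(x)/8\le1+\xi$ for every $a\in G(\gamma)$. By (2) it lies in $E(\gamma,1/16)$. At (c) all vertices are marked, so the whole polytope lies in that set.

Let $x$ be the vertex chosen in (c), and write $y(z)=x+(x-z)/16$. We claim that $y(z)\in L(\gamma)$ for some $z\in S$. Otherwise, strict separation gives $a\in G(\gamma)$ with $a\cdot y(z)>1$ for all $z\in S$. With $h=1-\max_{z\in S}a\cdot z\in(0,1]$, this says that $a\cdot x>1-h/17$. But $(a,ha)\in Z(\gamma)$, so

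$$a\cdot x\le\frac1{1+h/16}\le1-\frac h{17},$$

a contradiction.

Concavity gives $17f(x)\ge16f(y(z))+f(z)$ for every $z$. For the point $z$ of the claim, this yields $17\Delta\ge f(z)-\gamma\ge g$. Also $\Delta\le g$, because $f(x)\le f^*$.

The point $z$ computed in (c) has $f(y(z))\ge\gamma-\Delta$, so the same inequality yields $f(z)-f(x)\le32\Delta$. If the algorithm does not stop, then $\varepsilon<32\Delta\le32g$. The next gap lies between $0.99g$ and $(1-1/1700)g$. In particular it exceeds $\varepsilon/33$, which completes the induction and bounds the number of phases. ∎

By Lemmas 1, 2 and 3(ii),

$$N_K(G(\gamma))\lesssim N_K(G(f^*-\varepsilon))\lesssim N\qquad\text{for all }\gamma\le f^*-\varepsilon/34. \tag{3}$$

**Lemma 6.** *Each cut removes the vertex that produced it. For every outcome of the random draws, there are $\lesssim N$ cuts.*

**Proof.** Let $x$ produce cut $k$, and write $w=w_{a_k}(x)$. Near-optimality in $\mathrm Q(x)$ and (2) give $v_k\cdot x\ge w-8\xi\ge w/2$. Since $(a_k+v_k/8)\cdot x>1$ and $\tau_k\le4$,

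$$c_k\cdot x-1>v_k\cdot x/8\ge w/16.$$

So $x$ is removed.

For $j<k$ we have $c_j\cdot x\le1$, and therefore $\|c_k-c_j\|_{a_k}\ge1/16$. Also $\|c_k-a_k\|_{a_k}\le1/2$, so $d_K(a_k,c_k)\le\log2$. By (1), $d_K(c_j,c_k)\ge\log(33/32)$.

The points $c_k$ thus form a separated set within distance $\log2$ of $G(f^*-\varepsilon/34)$. Apply Lemma 1(ii) and (3). ∎

The levels depend on the random draws, so we compare them with the fixed levels

$$\gamma^{(i)}=f^*-(0.99)^i(f^*-\gamma_0),\qquad i=0,1,\dots$$

The *index* of a phase is the least $i$ with $\gamma\le\gamma^{(i)}$. By Lemma 5, a bounded number of phases share each index, and every index that occurs has $\gamma^{(i)}\le f^*-\varepsilon/34$. Only $\lesssim\Lambda$ indices satisfy this inequality.

**Lemma 7.** *Every polytope present during a phase of index $i$ lies in $E(\gamma^{(i)},s_0)$, where $s_0=1/(32R\sqrt n)$.*

**Proof.** The polytopes decrease, so it suffices to consider the first one of the phase.

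In the first phase, $L(\gamma_0)=W$. For $(a,v)\in Z(\gamma_0)$ we have $|a\cdot x|\le1/2$ on $S^0$. On $S$ we have $|v\cdot y|\le1-a\cdot y\le3/2$, so $|v|\le3/2$. Thus $(a+s_0v)\cdot x\le1$ on $S^0$.

In a later phase, let $\bar\gamma$ be the preceding level. Then

$$f^*-\gamma^{(i)}\ge(0.99)^2(f^*-\bar\gamma)\ge0.98\,(f^*-\bar\gamma).$$

Given $(a,v)\in Z(\gamma^{(i)})$, Lemma 3(ii) supplies $a'\in G(\bar\gamma)$ with $d_K(a,a')\le\log(50/49)$. By (1),

$$\|a+v/32-a'\|_{a'}\le\frac1{49}+\frac{50}{49\cdot32}<\frac1{16}.$$

Hence $E(\bar\gamma,1/16)\subset E(\gamma^{(i)},1/32)\subset E(\gamma^{(i)},s_0)$. Now use Lemma 5. ∎

**Lemma 8.** *For each $i$, the expected number of points that occur as vertices during phases of index $i$ is $\lesssim N\log^n(N+2)$.*

**Proof.** We may assume $\gamma^{(i)}\le f^*-\varepsilon/34$. Let $M$, with $2\le M\lesssim N$, be an integer that bounds the number of cuts in every run. Put $\eta=1/\log(M+1)$.

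By Lemma 2 and (3), $E(\gamma^{(i)},s_0)$ is a union of $\lesssim N\log^n(N+2)$ sets $U$ on which every $\psi_{a,v}$ with $(a,v)\in Z(\gamma^{(i)})$ varies by at most $\eta$. These sets do not depend on the draws. By Lemma 7, it suffices to show that each $U$ contains a bounded expected number of the vertices in question.

Fix $U$, and consider only the cuts made while $\gamma\le\gamma^{(i)}$. For such a cut, $(a_k,v_k)\in Z(\gamma^{(i)})$. On $U$ the cut reads $\psi_{a_k,v_k}(y)\le\tau_k$. Let $\alpha_k=\inf_U\psi_{a_k,v_k}$, a number determined before $\tau_k$ is drawn. There are three cases.

- If $\tau_k<\alpha_k$, the cut *removes* all of $U$.
- If $\alpha_k\le\tau_k\le\alpha_k+\eta$, we say that it *touches* $U$.
- Otherwise its hyperplane misses $U$.

Let $X$ be the number of touching cuts before the first removal, or in all if there is no removal. Each vertex in $U$ is determined by $n$ hyperplanes, chosen from these $X$ and the $2n$ facets of $S^0$. So there are at most $(X+2n)^n$ such vertices over all phases of index $i$.

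Let $F_k$ be the distribution function of $\tau_k$, and put $\beta_k=1/((k+1)^2-1)$. On $[2,4]$,

$$F_k(t)+\beta_k=\beta_k(k+1)^{t-2},$$

and $F_k$ is constant on either side of this interval. Hence $\log(F_k+\beta_k)$ is $(1/\eta)$-Lipschitz on $\mathbb R$ for $k\le M$. The conditional probabilities $p_k$ of touching and $r_k$ of removal therefore satisfy

$$p_k=F_k(\alpha_k+\eta)-F_k(\alpha_k)\le(e-1)(r_k+\beta_k).$$

Define a process with $Y_0=1$. It is multiplied by $3/2$ at each touching cut and by $1/10$ at the first removal. It remains constant after that removal, and also after the last cut under consideration. At any step where it can change, its conditional expected growth factor is

$$1+\tfrac12p_k-\tfrac9{10}r_k\le1+\beta_k,$$

because $(e-1)/2<9/10$. Since $\prod_{k\ge1}(1+\beta_k)=2$, we obtain

$$\mathbb E\,(3/2)^X\le10\,\mathbb E\,Y_M\le20.$$

Thus $\mathbb E\,(X+2n)^n\lesssim1$. ∎

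**Theorem 1.** *The algorithm always stops, with a feasible value $u\le f^*+\varepsilon$ and an $\varepsilon$-certificate. It makes $\lesssim N\lesssim T(\varepsilon)\Lambda^n$ cuts, and almost surely all its polytopes are simple. The expected number of vertices generated in the whole run, and the expected number of convex programs solved, are*

$$\lesssim N\Lambda^{n+1}\lesssim T(\varepsilon)\Lambda^{2n+1}\le\Phi(\varepsilon)\Lambda^{2n+1}.$$

**Proof.** Each solution of $\mathrm Q(x)$ either marks or removes $x$. So a vertex is examined at most once per phase, and Lemmas 5 and 6 give termination. At termination, $f(x)\le f^*\le u\le f(x)+\varepsilon$.

Summing Lemma 8 over the $\lesssim\Lambda$ possible indices bounds the number of vertices. It also bounds the number of programs, since boundedly many phases share an index. Lemma 4 converts these bounds to the stated forms.

Finally, Lemma 7 shows that $1-a_k\cdot y>0$ at every vertex $y$ of $S^{k-1}$. At most one value of $\tau_k$ puts $y$ on the new hyperplane. Almost surely, then, no cut passes through an existing vertex. By induction, each vertex lies on exactly $n$ of the hyperplanes. ∎

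The last polytope of some run is simple and has no more vertices than the expected total. Together with Lemma 4, this determines the size of the smallest certificate up to logarithmic factors.

**Theorem 2.** *For problem P with $0<\varepsilon<\omega$,*

$$N\Lambda^{-n}\lesssim T(\varepsilon)\le\Phi(\varepsilon)\lesssim N\Lambda^{n+1}.$$

There is also a statement that involves no objective function.

**Corollary 1.** *Let $A,B$ be bodies in $\mathbb R^n$ with $A+\lambda(A-A)\subset B$, where $0<\lambda\le1/2$. If $A$ is covered by $T$ simplices contained in $B$, then some simple polytope between $A$ and $B$ has $\lesssim T\log^{2n+1}(1/\lambda)$ vertices.*

**Proof.** Normalize $S=A$ as above. Let $-f$ be the gauge of $B$, and take $\varepsilon=1+f^*$, so that $\{f\ge f^*-\varepsilon\}=B$. Since $(1+\lambda)A\subset B$, we have $\varepsilon\ge\lambda/2$. Also $\omega\le2R\sqrt n$, so $\Lambda\lesssim\log(1/\lambda)$. If $\omega\le\varepsilon$, take $S^0$. Otherwise apply Theorem 1. ∎

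This construction does not require knowledge of $f^*$. If $S^0\not\subset B$, compute $\xi$ from the lower bound $\lambda/2$ for $\varepsilon$, and stop in (c) when $f(x)\ge-1$. Every level then stays below $f^*-\varepsilon$, and the same estimates hold. Thus the least number of flags of a polytope between $A$ and $B$ is approximated, in expectation, within a factor $O(\log^{2n+1}(1/\lambda))$.

## 3. An example

Hoffman's rule [13] chooses a vertex $x$ that minimizes $f$. It finds the boundary point $z$ of $S$ on the segment from a fixed interior point $p$ to $x$, and linearizes a constraint binding at $z$. It stops when the gap between the bounds, or the distance $|x-z|$, falls below $\varepsilon$.

Let $n\ge4$, and write $x=(y,w)\in\mathbb R^{n-2}\times\mathbb R^2$. Consider the problem

$$\text{minimize }-q\cdot w-\varphi(|y|)\qquad\text{subject to }|y|^2\le1,\quad|w|^2\le1,$$

where

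$$q=(\cos\tfrac\pi6,\sin\tfrac\pi6),\qquad\varphi(r)=\int_0^{\max\{r-1,0\}}e^{-1/t}\,dt.$$

The function $\varphi$ is convex and nondecreasing, so the objective is concave. Its minimum is $f^*=-1$.

**Theorem 3.** *On this problem, as $\varepsilon\to0$, Hoffman's method with $p=0$ and initial box $[-1,1]^n$ takes $\gtrsim\varepsilon^{-(n-3)/2}$ steps. The algorithm of Section 2 generates $\lesssim\log^{3n-1}(1/\varepsilon)$ vertices in expectation.*

**Proof.** Put $t=1/\log(1/\varepsilon)\le1$, so that $\varphi(1+t)\le\varepsilon$. Cover the unit ball of $\mathbb R^{n-2}$ by $\lesssim t^{-(n-2)}$ cubes of diameter $t$ that meet it. Multiply each cube by the square circumscribed about the unit disc with a side normal to $q$. On these products $f\ge-1-\varepsilon$. Hence $T(\varepsilon)\lesssim\log^{n-2}(1/\varepsilon)$, and Theorem 1 gives the second claim.

In Hoffman's method, every polytope is a product $Q_1\times Q_2$ of polytopes circumscribed about the two balls. The chosen vertex $(y,w)$ consists of a farthest vertex $y$ of $Q_1$ and the vertex $w$ of $Q_2$ that maximizes $q\cdot w$. Since $z=x/\max\{|y|,|w|\}$, the factor $Q_2$ can be cut only when $|y|\le|w|$.

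The normals of the two sides of $Q_2$ at $w$ bound an arc containing $q$. Let $\theta$ be its length, initially $\pi/2$. Each cut of $Q_2$ bisects this arc, so $q$ always divides it in the ratio $1:2$. Therefore $|w|=1/\cos(\theta/2)$, and

$$f^*-f(x)\ge\frac{\cos(\theta/6)}{\cos(\theta/2)}-1\ge\frac{\theta^2}{10},\qquad|x-z|\ge|w|-1\ge\frac{\theta^2}8.$$

Either stopping test requires $\theta^2<10\varepsilon$.

For small $\varepsilon$ the arc must therefore have been bisected. At the last bisection, $|y|\le|w|=1/\cos\theta$, where $\theta$ is the final length. So $Q_1$ then lay in the ball of radius $1/\cos\theta$, and every unit vector of $\mathbb R^{n-2}$ was within angle $\theta$ of one of its facet normals. This requires $\gtrsim\theta^{-(n-3)}\gtrsim\varepsilon^{-(n-3)/2}$ facets. Each step adds at most one. ∎

## 4. Computational considerations

We count real arithmetic operations and comparisons, random draws, and evaluations of $f$ and $g_1,\dots,g_m$, each at unit cost.

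The normalizing coordinates are computed once. Given separating hyperplanes for $S$ and inner and outer radii, the ellipsoid method finds them in time polynomial in the logarithm of the ratio of the radii [11, Theorem 4.6.1]. The level $\gamma_0$ comes from the $2^n$ vertices of $W$.

For the subproblems we use the following result [11, Section 4.3]. Suppose a body in fixed dimension lies between known concentric balls of radii $r$ and $r'$. Then a linear function of norm at most 1 can be maximized over it to within $\xi$, using only approximate membership tests, in time polynomial in $\log(2+r'/r+r'/\xi)$. A slight contraction toward the centre makes the answer exactly feasible.

**Theorem 4.** *After normalization, the algorithm can be run with an expected number of operations $\lesssim T(\varepsilon)\Lambda^{C}$, where $C$ depends only on $n$. No derivatives of $f$ are needed.*

**Proof.** The body $Z(\gamma)\subset\mathbb R^{2n}$ lies between two balls about the origin whose radii depend only on $n$. Its gauge at $(a,v)$ is the largest of

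$$\max_{y\in L(\gamma)}a\cdot y,\qquad\max_{y\in S}(a+v)\cdot y,\qquad\max_{y\in S}(a-v)\cdot y.$$

Both $L(\gamma)$ and $S$ lie between the unit ball and $W$, and membership in them is decided by function values. Two nested applications of the quoted result therefore solve $\mathrm Q(x)$ in time polynomial in $\Lambda$.

For (c), concavity and the symmetry of $W$ give $0\le f-\gamma_0\le2\omega$ on $W$. Maximize $t$ over the body

$$\{(z,t):z\in S,\ -1\le t\le(f(x+(x-z)/16)-\gamma_0)/\omega\}.$$

This body has bounded diameter and contains the ball of radius $1/2$ about $(0,-1/2)$. The required accuracy is $\Delta/\omega\gtrsim\varepsilon/\omega$, by Lemma 5.

It remains to update the vertices. Store each vertex with its $n$ binding constraints and its $n$ neighbours, and keep a queue of the unmarked ones. The vertices that violate a cut form a connected subgraph, because each has an increasing edge path to the face that maximizes $c_k\cdot y$. A search starting at $x$ therefore finds them all without scanning the list.

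Each edge from a removed vertex to a surviving one yields a new vertex by one pivot. Two new vertices are adjacent exactly when they share $n-1$ binding constraints, so sorting recovers the new edges. The cost is $\lesssim\Lambda$ per removed vertex. Theorem 1 completes the proof. ∎

Three limits of these results should be noted. First, our comparison with other outer approximation methods concerns complete lists of feasible bases. We claim no lower bound for the shortened lists obtained by discarding vertices above the incumbent value. Second, $\Phi$ counts flags, and we have not proved the same guarantee against the total number of faces of a degenerate polytope. Third, we do not know the best exponent of $\Lambda$ in Theorem 1. The method has not been tested numerically.
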